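\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\K}{\mathcal K_+^{m-1}}
\newcommand{\B}{\mathcal B_h}
\newcommand{\F}{\widetilde{\Phi}}
\newcommand{\step}[2]{\smallbreak\noindent\textbf{Step #1.}\,(\textit{#2}).}

\title{Feature weighting by replicator dynamics:\\ long steps, exact rates, and sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniilidis, Dom\'inguez Corella and Wissgott proved that a replicator-type algorithm for weighting $m$ features converges when its step size $h$ is below a bound $h_0\le2$. We prove convergence, on an explicit invariant region, for every step size below the stability threshold $h_*\in[4m/3,4m]$, and we determine the exact rate. From uniform initial weights and for $h\le m$, the algorithm converges if and only if its first update is positive. Steps of order $m$ give a rate independent of the data and of $m$, and $h=m$ gives quadratic convergence. We also show that the hypotheses are sharp.

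\smallbreak\noindent\textbf{Keywords:} feature weighting, replicator dynamics, step size, Lyapunov functions, logistic map.
\end{abstract}

\section{Introduction, data problem, and main results}

Ranking alternatives that are described by several features requires a weight for each feature. Wissgott \cite{W25} proposed to obtain such weights from the data by letting the features compete under a replicator-type rule. Daniilidis, Dom\'inguez Corella and Wissgott \cite[Theorem 1]{DDW} proved that a version of this rule converges to an explicit interior equilibrium, with the relative entropy as a Lyapunov function. Their theorem requires a step size $h<h_0$, where $h_0\le 2$, and it gives no rate.

\smallbreak\noindent
We show that all these step sizes are slow when the number $m$ of features is large: asymptotically, an iteration removes at most a fraction $1/(m-1)$ of the error. Fast convergence needs steps of order $m$. For such steps the simplex is not invariant, the relative entropy can increase, and there are positive orbits that never converge. Our main result establishes convergence in this regime by means of a different Lyapunov function.

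\smallbreak\noindent
The results are stated in this section and proved in Section~\ref{sec:proofs}. Section~\ref{sec:num} contains an example, and Section~\ref{sec:analogies} discusses related models and earlier work.

\subsection{The data problem}

The input is a normalized matrix $\Phi\in[0,1]^{n\times m}$ with $m\ge2$, where $\Phi_{ij}$ rates alternative $i$ on feature $j$. The output is a weight vector in the open simplex
\[
\K:=\Big\{\gamma\in(0,+\infty)^m \ \Big|\ \sum_{j=1}^m\gamma_j=1\Big\},
\]
which gives alternative $i$ the score $\sum_j\gamma_j\Phi_{ij}$. The algorithm uses the data only through the column averages $\F_j:=\frac1n\sum_i\Phi_{ij}\in[0,1]$. We write $\F_{\min}$, $\F_{\max}$ and $\F_{\rm av}$ for their minimum, maximum and arithmetic mean.

\subsection{Algorithm and convergence results}

Fix a step size $h>0$. The algorithm of \cite{DDW} is the iteration
\begin{equation}\label{eq:alg}
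\gamma_j^{k+1}=\frac{\gamma_j^k\big(1+h\Delta_j(\gamma^k)\big)}{\sum_{s=1}^m\gamma_s^k\big(1+h\Delta_s(\gamma^k)\big)},
\qquad
\Delta_j(\gamma):=-\gamma_j\Big(\F_j+\frac12\Big)+\frac2m\sum_{s=1}^m\gamma_s\F_s .
\end{equation}
We call $\gamma\in\K$ \emph{admissible} if $1+h\Delta_j(\gamma)>0$ for every $j$. The algorithm is \emph{well defined from} $\gamma^0$ if all the iterates $\gamma^0,\gamma^1,\dots$ are admissible, and we then speak of an \emph{admissible sequence}. The equilibrium found in \cite{DDW} is
\[
\gamma_j^*:=\frac{a_j}{A},\qquad a_j:=\Big(\F_j+\frac12\Big)^{-1}\in\Big[\frac23,2\Big],\qquad A:=\sum_{j=1}^m a_j .
\]
We measure the distance to $\gamma^*$ by
\[
E(\gamma):=\frac{\max_j\gamma_j/\gamma_j^*}{\min_j\gamma_j/\gamma_j^*}-1
\qquad\text{and}\qquad
V_\varphi(\gamma):=\sum_{j=1}^m\gamma_j^*\,\varphi\Big(\frac{\gamma_j}{\gamma_j^*}\Big),
\]
where $\varphi:(0,+\infty)\to\mathbb R$ is convex. The first quantity bounds every relative error: $|\gamma_j/\gamma_j^*-1|\le E(\gamma)$. The entropy function of \cite{DDW} is $V:=V_{-\log}$.

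Three step sizes will act as thresholds:
\[
h_0:=\Big(\frac12+\Big(1-\frac2m\Big)\F_{\max}\Big)^{-1},\quad
h_1:=\Big(\frac12+\Big(1-\frac2m\Big)\F_{\min}\Big)^{-1},\quad
h_*:=\Big(\frac1m-\frac1{2A}\Big)^{-1}.
\]
They satisfy $h_0\le h_1\le2\le m$ and $4m/3\le h_*\le4m$. The first one is the bound of \cite{DDW}.

Our analysis starts with a change of variables. Put
\begin{equation}\label{eq:w}
w_j:=a_j\Big(\frac1h+\frac2m\F_j\Big)=a_j\Big(\frac1h-\frac1m\Big)+\frac2m>0,\qquad
W:=\sum_{j=1}^m w_j=2+A\Big(\frac1h-\frac1m\Big),
\end{equation}
and $\mu:=1/W$. To each $\gamma\in\K$ we associate the vector $y$ given by
\begin{equation}\label{eq:y}
y_j:=\frac{(\F_j+\frac12)\,\gamma_j}{\frac1h+\frac2m\sum_s\gamma_s\F_s}.
\end{equation}
Throughout, $y^k$ is the vector associated with $\gamma^k$, and $g(t):=t(1-t)$.

\begin{lemma}[Logistic form of the algorithm]\label{lem}
The following hold for every $h>0$.
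\begin{itemize}
\item[$(a)$] The map $\gamma\mapsto y$ is a homeomorphism of $\K$ onto $P:=\{y\in(0,+\infty)^m\mid\sum_jw_jy_j=1\}$. It sends $\gamma^*$ to $(\mu,\dots,\mu)$, and $1+E(\gamma)=\max_jy_j/\min_jy_j$.
\item[$(b)$] The point $\gamma^k$ is admissible if and only if $\max_jy_j^k<1$. In that case $y^{k+1}=F(y^k)$, where
\begin{equation}\label{eq:F}
F_j(y):=r(y)\,g(y_j),\qquad \frac1{r(y)}:=\sum_sw_sg(y_s)=1-\sum_sw_sy_s^2 .
\end{equation}
\item[$(c)$] The conditions $h\le h_0$, $h\le h_1$, $h\le m$ and $h<h_*$ are equivalent, respectively, to $\min_jw_j\ge1$, $\max_jw_j\ge1$, $\mu\le\frac12$ and $\mu<\frac23$.
\end{itemize}
\end{lemma}

All coordinates thus follow the same logistic map, whose parameter is readjusted at each step so that their weighted mean stays equal to $\mu$. The next result keeps this parameter below $3$. With $t_+:=\max\{t,0\}$, define
\[
\omega(t):=9t\Big(t-\frac23\Big)_+^3,\qquad
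H(\gamma):=\sum_{j=1}^mw_j\big(y_j^2+\omega(y_j)\big),
\]
and let $\B$ be the set of admissible $\gamma$ with $H(\gamma)<\frac23$. This set is open in $\K$.

\begin{proposition}[A Lyapunov function for long steps]\label{prop:lyap}
Let $0<h<h_*$.
\begin{itemize}
\item[$(a)$] The set $\B$ contains every $\gamma\in\K$ with $\max_jy_j\le\frac23$. In particular, it contains $\gamma^*$ and every $\gamma\in\K$ with $h\max_j\gamma_j\le\frac49$.
\item[$(b)$] If $\gamma^k\in\B$, then $\max_jy_j^{k+1}<\frac34$ and $H(\gamma^{k+1})\le H(\gamma^k)$, with equality only if $\gamma^k=\gamma^*$. In particular, $\gamma^{k+1}\in\B$.
\end{itemize}
\end{proposition}

For $h<h_*$, the speed of convergence is governed by the number
\[
\rho:=\frac{W-2}{W-1}=\frac{A(m-h)}{A(m-h)+mh}\in(-1,1).
\]

\begin{theorem}[Convergence and exact rate]\label{thm:main}
Let $\gamma^0\in\K$, and assume one of the following:
\begin{itemize}
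\item[\rm(i)] $h\le h_0$;
\item[\rm(ii)] $h\le m$, the point $\gamma^0$ is admissible, and $E(\gamma^0)\le2$;
\item[\rm(iii)] $h<h_*$ and $\gamma^0\in\B$.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[$(a)$] The algorithm is well defined from $\gamma^0$, and $\gamma^k\to\gamma^*$.
\item[$(b)$] Under {\rm(i)}, for all $k\ge0$ and all convex $\varphi$,
\[
E(\gamma^{k+1})\le\rho\,E(\gamma^k)\qquad\text{and}\qquad V_\varphi(\gamma^{k+1})\le V_\varphi(\gamma^k).
\]
\item[$(c)$] Under {\rm(ii)}, and under {\rm(iii)} with $h\le m$, for all $k\ge1$,
\[
E(\gamma^{k+1})\le\max\Big\{\frac23,\,1-\frac h{2m}\Big\}\,E(\gamma^k).
\]
If moreover $h=m$, then also $E(\gamma^{k+1})\le\frac43E(\gamma^k)^2$.
\item[$(d)$] If $h\ne m$, then $\rho^{-k}(\gamma^k-\gamma^*)$ converges. Its limit is nonzero unless $\gamma^k=\gamma^*$ for some $k$. Under {\rm(i)}, this exception occurs only for $\gamma^0=\gamma^*$.
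\end{itemize}
\end{theorem}

Case (i) contains the monotonicity and convergence assertions of \cite[Theorem 1]{DDW}. By $(d)$, the factor $\rho$ in $(b)$ is optimal along every nonconstant orbit. In that case $W\ge m$, so $\rho\ge1-1/(m-1)$, which is the slowness mentioned above. Cases (ii) and (iii) remove it. None of the constants in the three hypotheses can be increased.

\begin{proposition}[Sharpness of the hypotheses]\label{prop:sharp}\leavevmode
\begin{itemize}
\item[$(a)$] If $h>h_0$, then some points of $\K$ are not admissible. If $h_0<h<h_*$, then $V(\gamma^1)-V(\gamma^0)$ is unbounded above over the admissible $\gamma^0$.
\item[$(b)$] Let $\tau\ge1$ and $K\ge2$, with $(\tau,K)\ne(1,2)$. There exist $m$, $\Phi$, a step size $h\le\tau m$ and an admissible $\gamma^0$ with $E(\gamma^0)\le K$ from which the algorithm is not well defined.
\item[$(c)$] If $h>h_*$, then an admissible sequence converges to $\gamma^*$ only if it reaches $\gamma^*$ in finitely many steps.
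\end{itemize}
\end{proposition}

The standard initialization, used in \cite{DDW,W25,W26}, is the uniform one. It always satisfies $E(\gamma^0)\le2$, and so we obtain a necessary and sufficient condition.

\begin{corollary}[Uniform initial weights]\label{cor}
Let $\gamma^0=(1/m,\dots,1/m)$.
\begin{itemize}
\item[$(a)$] For $h\le m$, the algorithm is well defined and converges to $\gamma^*$ if and only if
\begin{equation}\label{eq:first}
h\Big(\F_{\max}+\frac12-2\F_{\rm av}\Big)<m .
\end{equation}
This holds in particular when $h<mh_0$.
\item[$(b)$] For $m\ge4$ and $h>0$, the algorithm is well defined and converges to $\gamma^*$ for every data matrix if and only if $h<2m^2/(3m-4)$.
\item[$(c)$] For $h=m/2$, we have $E(\gamma^k)\le2\,(3/4)^k$ for all $k\ge0$, all $m\ge2$ and all data.
\end{itemize}
\end{corollary}

Finally, one may ask for which step sizes admissibility alone forces convergence, with no other information on $\gamma^0$. The relevant threshold is $h_1$, obtained from $h_0$ by replacing the largest column average with the smallest.

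\begin{theorem}[Threshold for the convergence of all admissible sequences]\label{thm:all}
Let $m\ge3$.
\begin{itemize}
\item[$(a)$] If $h\le\frac56h_1$, then every admissible sequence converges to $\gamma^*$. If $m\le8$ or $\F_{\max}\le\frac12+2\F_{\min}$, the same holds for all $h\le h_1$.
\item[$(b)$] For every data matrix and all but finitely many $h\in(h_1,m)$, there is an admissible sequence that does not converge.
\end{itemize}
\end{theorem}

The threshold is therefore exactly $h_1$ under either condition in $(a)$. For the remaining data it lies in $[\frac56h_1,h_1]$, and we do not determine its value. Part $(b)$ also shows that a restriction on $\gamma^0$ beyond positivity of the iterates is unavoidable for long steps.

\section{Proofs}\label{sec:proofs}

We repeatedly use that $\min_jy_j\le\mu\le\max_jy_j$ whenever $\sum_jw_jy_j=1$.

\subsection{Proof of Lemma \ref{lem}}

Let $c>0$ be the denominator in \eqref{eq:y}. Then $w_jy_j=\gamma_j(\frac1h+\frac2m\F_j)/c$, and these numbers add up to $1$. Moreover, $y$ is a positive multiple of $(\gamma_j/\gamma_j^*)_j$. Each of $\K$ and $P$ meets every ray of the open positive orthant exactly once. This gives $(a)$, with inverse map
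\begin{equation}\label{eq:inverse}
\gamma_j=\frac{\gamma_j^*y_j}{\sum_s\gamma_s^*y_s}.
\end{equation}
Next, $1+h\Delta_j(\gamma)=hc\,(1-y_j)$. This characterizes admissibility and shows that $y^{k+1}$ is a multiple of $(g(y_j^k))_j$. The multiple is fixed by $y^{k+1}\in P$, which proves $(b)$. Finally, $w_j\ge1$ is equivalent to $\frac1h\ge\frac12+(1-\frac2m)\F_j$. Together with the formula for $W$ in \eqref{eq:w}, this proves $(c)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:lyap}}

Suppose that $\max_jy_j\le\frac23$. Since $\min_jy_j\le\mu<\frac23$, we have $H(\gamma)=\sum_jw_jy_j^2<\frac23$. As $y_j\le\frac32h\gamma_j$, part $(a)$ follows. For $(b)$, we prove an inequality for a single logistic map and then sum it over the coordinates.

\step{1}{A scalar inequality}
Fix $r\in(1,3)$, and put
\[
M:=1-\frac1r<\frac23,\qquad f(t):=rg(t),\qquad U(t):=(t-M)^2+\omega(t).
\]
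We claim that
\begin{equation}\label{eq:scalar}
U(f(t))\le U(t)\quad\text{for all }t\in(0,1),\qquad\text{with equality only for }t=M .
\end{equation}
Since $f(M)=M$, we may assume $t\ne M$. Let $\eta:=\frac23-M>0$, so that $\frac2r=\frac23+2\eta$. From
\begin{equation}\label{eq:fM}
f(t)-M=(t-M)(1-rt)
\end{equation}
we get
\[
D:=(f(t)-M)^2-(t-M)^2=r^2t\,(t-M)^2\Big(t-\frac2r\Big).
\]
We must show that $D+\omega(f(t))<\omega(t)$.

Suppose first that $f(t)\le\frac23$, so that $\omega(f(t))=0$. If $t<\frac2r$, then $D<0\le\omega(t)$. Otherwise $e:=t-\frac23\ge2\eta$, and
\[
D=r^2t\,(e+\eta)^2(e-2\eta)=r^2t\,(e^3-3e\eta^2-2\eta^3)<9te^3=\omega(t).
\]

Suppose now that $f(t)>\frac23$. Then $r>\frac83$, and \eqref{eq:fM} forces $\frac1r<t<M$. Put $\varepsilon:=M-t>0$. Then
\[
-D=r^2t\varepsilon^2(\varepsilon+3\eta)>r^2t\varepsilon^3,\qquad f(t)=t(1+r\varepsilon),
\]
and
\[
0<f(t)-\tfrac23<f(t)-M=\varepsilon\,(r-2-r\varepsilon).
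\]
The positive number $r-2-r\varepsilon$ is at most $r-2$ and at most $1-r\varepsilon$. Also $0<3(r-2)\le r$. Hence
\[
\omega(f(t))\le9t\varepsilon^3(r-2)^2(1+r\varepsilon)(1-r\varepsilon)\le r^2t\varepsilon^3<-D .
\]
This proves \eqref{eq:scalar}.

\step{2}{Summation over the coordinates}
Let $\gamma^k\in\B$ and $r:=r(y^k)$. By \eqref{eq:F},
\[
0<M=1-\frac1r=\sum_jw_j(y_j^k)^2\le H(\gamma^k)<\frac23 .
\]
Thus $r\in(1,3)$ and $y_j^{k+1}=f(y_j^k)\le r/4<\frac34$. Keeping this $M$ fixed, we have
\begin{equation}\label{eq:sumU}
\sum_jw_jU(y_j)=H(\gamma)-2M+WM^2\qquad\text{for every }\gamma\in\K .
\end{equation}
Therefore
\[
H(\gamma^{k+1})-H(\gamma^k)=\sum_jw_j\big(U(f(y_j^k))-U(y_j^k)\big)\le0 .
\]
Equality requires all the $y_j^k$ to be equal to $M$, and then $\gamma^k=\gamma^*$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

Steps 1--3 treat the cases (i), (iii) and (ii), in that order. Steps 4 and 5 prove $(c)$ and $(d)$. When a single iteration is considered, we drop the index $k$, mark the next iterate by a prime, and write $\alpha:=\min_jy_j$ and $\beta:=\max_jy_j$. We have
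\begin{equation}\label{eq:diff}
y_i'-y_j'=r(y)\,(1-y_i-y_j)\,(y_i-y_j),
\end{equation}
and, with $E=\beta/\alpha-1$,
\begin{equation}\label{eq:ratio}
E'=\frac{\max_jg(y_j)}{\min_jg(y_j)}-1,\qquad
\frac{g(\beta)}{g(\alpha)}-1=\Big(1-\frac{\beta}{1-\alpha}\Big)E .
\end{equation}

\step{1}{Short steps}
Assume (i), so that all $w_j\ge1$. Every $y\in P$ then satisfies $y_i+y_j\le1$ for $i\ne j$. Hence every point of $\K$ is admissible, and by \eqref{eq:diff} the update preserves the order of the coordinates. In particular, $E'=g(\beta)/g(\alpha)-1$. Choose $i$ with $y_i=\alpha$. Then
\[
1\le w_i\alpha+(W-w_i)\beta\le\alpha+(W-1)\beta,
\]
so $\beta/(1-\alpha)\ge1/(W-1)$. By \eqref{eq:ratio}, $E'\le\rho E$, and therefore $\gamma^k\to\gamma^*$.

The monotonicity of $V_\varphi$ follows from a standard single-crossing argument (cf.\ \cite{MOP}). Put $x_j:=\gamma_j/\gamma_j^*$ and label the features so that $x_1\le\dots\le x_m$. Then also $x_1'\le\dots\le x_m'$. The ratio $x_j'/x_j$ is proportional to $1-y_j$, hence nonincreasing in $j$, and $\sum_j\gamma_j^*(x_j'-x_j)=0$. So there is $l\ge1$ with $x_j'\ge x_j$ for $j\le l$ and $x_j'\le x_j$ for $j>l$. If $\psi$ denotes the right derivative of $\varphi$, then
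\[
\varphi(x_j')-\varphi(x_j)\le\psi(x_j')(x_j'-x_j)\le\psi(x_l')(x_j'-x_j)\qquad\text{for all }j .
\]
Multiplying by $\gamma_j^*$ and summing completes the proof of $(b)$.

\step{2}{Convergence in $\B$}
Assume (iii). By Proposition~\ref{prop:lyap}, the algorithm is well defined, $H(\gamma^k)$ is nonincreasing, and $y_j^k<\frac34$ for $k\ge1$. The Cauchy--Schwarz inequality gives $\sum_jw_jy_j^2\ge\mu$, so $r(y^k)\ge1/(1-\mu)>1$. Let $k\ge1$. If $y_j^k\le\mu$, then $y_j^{k+1}\ge y_j^k$. If $y_j^k>\mu$, then $y_j^{k+1}\ge\mu/4$. Thus
\[
\min\{y_j^1,\mu/4\}\le y_j^k\le\tfrac34\qquad\text{for all }k\ge1 .
\]
Since also $H(\gamma^k)\le H(\gamma^0)<\frac23$, the sequence stays in a compact subset of $\B$. By continuity, $H$ takes the value $\lim_kH(\gamma^k)$ both at an accumulation point and at its image under the update. By Proposition~\ref{prop:lyap}$(b)$, that point is $\gamma^*$. Hence $\gamma^k\to\gamma^*$.

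\step{3}{Under {\rm(ii)}, one iteration leads into $\B$}
Assume (ii), so that $W\ge2$. Let $y:=y^0$, $r:=r(y)$ and $M:=1-1/r=\sum_jw_jy_j^2$. Put $\theta:=\beta/3$ and $\delta:=\frac13-\theta$. Admissibility gives $\delta>0$, and $E(\gamma^0)\le2$ gives $y_j\in[\theta,3\theta]$ for all $j$. Expanding $\sum_jw_j(y_j-\theta)(3\theta-y_j)\ge0$, we find
\begin{equation}\label{eq:M}
M\le4\theta-3W\theta^2\le4\theta-6\theta^2=\frac23-6\delta^2 .
\end{equation}
In particular, $r\in(1,3)$ and $\max_jy_j^1<\frac34$. If $r\le\frac83$, then $\max_jy_j^1\le\frac23$, and $\gamma^1\in\B$ by Proposition~\ref{prop:lyap}$(a)$.

Let $r>\frac83$, that is, $M>\frac58$. Then \eqref{eq:M} gives $\delta<\frac1{12}$, so $\theta>\frac14$ and $W\le1/\theta<4$. We now use the symmetry $f(t)=f(1-t)$ and apply \eqref{eq:scalar} at $1-y_j$. This gives
\[
U(y_j^1)\le U(1-y_j)\le(1-M-y_j)^2+9(1-y_j)\delta^3 .
\]
Summing with the weights $w_j$ and using \eqref{eq:sumU}, we obtain
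\[
H(\gamma^1)-2M+WM^2\le W(1-M)^2-2(1-M)+M+9(W-1)\delta^3 .
\]
After rearranging,
\[
H(\gamma^1)\le M-(W-2)(2M-1)+9(W-1)\delta^3\le\frac23-6\delta^2+27\delta^3<\frac23 .
\]
So $\gamma^1\in\B$ in this case as well. Step 2 now completes the proof of $(a)$.

\step{4}{Contraction for $h\le m$}
In the situation of $(c)$, we have shown that $\max_jy_j^k\le\frac34$ for $k\ge1$. It therefore suffices to consider one iteration with $\beta\le\frac34$. Recall that $\alpha\le\mu\le\frac12$. Also $W\le2m/h$, because $A\le2m$ and $h\le m$. We apply \eqref{eq:ratio} in three cases.
\begin{itemize}
\item If $\beta<\frac12$, then $g$ increases on $[\alpha,\beta]$, so $E'\le(1-\mu)E\le(1-\frac h{2m})E$.
\item If $\frac12\le\beta\le1-\alpha$, then $\min_jg(y_j)=g(\alpha)$ and $0\le\frac12-\alpha\le\alpha E$, so
\[
E'\le\frac1{4g(\alpha)}-1=\frac{(\frac12-\alpha)^2}{\alpha(1-\alpha)}\le\min\Big\{\frac E2,\,E^2\Big\}.
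\]
\item If $\beta>1-\alpha$, then $\min_jg(y_j)=g(\beta)\ge\frac3{16}$ and $0<2\beta-1\le\min\{E,\frac12\}$, so
\[
E'\le\frac1{4g(\beta)}-1=\frac{(2\beta-1)^2}{4g(\beta)}\le\min\Big\{\frac23E,\,\frac43E^2\Big\}.
\]
\end{itemize}
For $h=m$ we have $\beta\ge\mu=\frac12$, so the first case does not occur. This proves $(c)$.

\step{5}{The exact rate}
Let $h\ne m$, so that $0<|\rho|<1$, and put $d_k:=\max_{i,j}|y_i^k-y_j^k|$. We know that $d_k\to0$ and $|y_j^k-\mu|\le d_k$. Hence the factor in \eqref{eq:diff} satisfies
\[
q_{ij}^k:=r(y^k)(1-y_i^k-y_j^k)=\frac{1-2\mu}{1-\mu}+O(d_k)=\rho+O(d_k).
\]
It follows that $d_k$ decays geometrically, and so $\sum_k|q_{ij}^k/\rho-1|<+\infty$. Consequently, $\rho^{-k}(y_i^k-y_j^k)$ has a limit $\ell_{ij}$, which vanishes only if $y_i^k=y_j^k$ for all large $k$. By \eqref{eq:inverse},
\[
\rho^{-k}\Big(\frac{\gamma_j^k}{\gamma_j^*}-1\Big)=\frac{\sum_s\gamma_s^*\rho^{-k}(y_j^k-y_s^k)}{\sum_s\gamma_s^*y_s^k}\longrightarrow v_j:=W\sum_s\gamma_s^*\ell_{js}.
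\]
Since $v_i-v_j=W\ell_{ij}$, the vector $v$ vanishes only if $\gamma^k=\gamma^*$ for large $k$.

Under (i), either $m\ge3$, or $m=2$ and $h<2$, in which case $w_1,w_2>1$. In both cases $y_i^k+y_j^k<1$ for $i\ne j$. By \eqref{eq:diff}, distinct coordinates then remain distinct. This proves $(d)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:sharp}}

$(a)$ Choose $j$ with $w_j<1$. The points of $P$ with $y_j$ close to $1/w_j$ are not admissible. If $h<h_*$, then $W>1$. Let $\bar y\in P$ have $\bar y_j=1$ and all other coordinates equal to $(1-w_j)/(W-w_j)\in(0,1)$. Let $y^0$ tend to $\bar y$ along the segment from $(\mu,\dots,\mu)$. Then $\gamma^0$ is admissible and tends to a point of $\K$, while $\gamma_j^1\to0$. Thus $V(\gamma^0)$ stays bounded and $V(\gamma^1)\to+\infty$.

\smallbreak\noindent
$(b)$ We may assume $\tau\le\frac43$ and $K\le3$, so that $\frac23<\tau K/(K+1)\le1$. Take all $\F_j=\frac12$ and $h=\tau m$. Then the $w_j$ are equal, and $\mu=\tau/(1+\tau)\ge\frac12$ for every $m$. Choose $\nu\in(\frac1{K+1},\frac12)$, close to the left endpoint, such that
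\[
\lambda:=\tau(1-\nu)\in\Big(\frac23,1\Big)\qquad\text{and}\qquad p:=\frac{\mu-\nu}{1-\nu}\in(0,1)\cap\mathbb Q .
\]
Then choose $m$ such that $pm$ and $(1-p)m/2$ are integers. Let $\bar y\in P$ have $pm$ coordinates equal to $1$, and split the others equally between the values $\nu\pm\varepsilon$. Here $\varepsilon>0$ is so small that both values lie in $(\frac1{K+1},\frac12)$.

We iterate formula \eqref{eq:F} from $\bar y$. Since $\mu/(1-p)=\lambda$, the three groups of coordinates of $F(\bar y)$ take the values $0$ and $\lambda\pm\sigma$, with $\sigma\ne0$. As long as $|\sigma|\le1-\lambda$, the next iterate has the same form, with
\[
|\sigma'|=\frac{\lambda(2\lambda-1)}{\lambda(1-\lambda)-\sigma^2}\,|\sigma|\ge\frac{2\lambda-1}{1-\lambda}\,|\sigma| .
\]
The denominator is positive, and the last factor exceeds $1$. Hence some iterate $F^k(\bar y)$ has a coordinate larger than $1$, and $F^k$ is continuous near $\bar y$. For small $s>0$, the point $y^0:=(1-s)\bar y+s(\mu,\dots,\mu)$ therefore cannot generate an admissible sequence. It is admissible and satisfies $E(\gamma^0)\le K$.

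\smallbreak\noindent
$(c)$ Here $\mu>\frac23$. If an admissible sequence tends to $\gamma^*$, then $|1-y_i^k-y_j^k|\to2\mu-1>\frac13$, while the positive numbers $1/r(y^k)$ tend to $1-\mu<\frac13$. By \eqref{eq:diff}, each sequence $|y_i^k-y_j^k|$ is eventually nondecreasing. As it tends to zero, it vanishes for large $k$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

For the uniform vector,
\[
1+E(\gamma^0)=\frac{\F_{\max}+\frac12}{\F_{\min}+\frac12}\le3
\qquad\text{and}\qquad
y_j^0=\frac{\F_j+\frac12}{\frac mh+2\F_{\rm av}} .
\]
For every $h>0$, therefore, \eqref{eq:first} is equivalent to the admissibility of $\gamma^0$. Theorem~\ref{thm:main}, case (ii), gives the equivalence in $(a)$. Since $\F_{\rm av}\ge\F_{\max}/m$,
\[
\F_{\max}+\frac12-2\F_{\rm av}\le\frac1{h_0}\le\frac{3m-4}{2m},
\]
with equality throughout for the column averages $(1,0,\dots,0)$. This completes $(a)$. It also proves $(b)$, because $2m^2/(3m-4)\le m$ for $m\ge4$. If $h=m/2$, then $\max_jy_j^0\le\frac34$, so Step 4 of the proof of Theorem~\ref{thm:main} applies from $k=0$ on. This proves $(c)$. \hfill$\square$

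\subsection{Proof of Theorem \ref{thm:all}}

Steps 1 and 2 prove $(a)$, and Steps 3--5 prove $(b)$.

\step{1}{An inequality for the weights}
Label the features so that $\F_1=\F_{\min}$. Since $h\le h_1$, we have $\delta:=w_1-1\ge0$. We claim that
\begin{equation}\label{eq:ww}
2w_j+\delta\ge1\qquad\text{for all }j .
\end{equation}
By \eqref{eq:w}, $w_j-\frac2m=\frac{a_j}{a_1}(w_1-\frac2m)$, where $a_j/a_1\ge\frac13$ and $w_1-\frac2m\ge1-\frac2m>0$.
\begin{itemize}
\item If $m\le8$, then $w_j\ge\frac13+\frac4{3m}\ge\frac12$.
\item If $\F_{\max}\le\frac12+2\F_{\min}$, then $a_j/a_1\ge\frac12$, and again $w_j\ge\frac12$.
\item If $h\le\frac56h_1$, then $w_1-\frac2m\ge\frac65a_1(\frac1{h_1}-\frac1m)=\frac65(1-\frac2m)$. Hence $w_1+2w_j\ge\frac53(w_1-\frac2m)+\frac6m>2$.
\end{itemize}
This proves \eqref{eq:ww}.

\step{2}{Comparison with the first coordinate}
Along an admissible sequence, put
\[
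t_j:=\frac{y_j}{y_1},\qquad L:=\frac1{y_1}-1=\delta+\sum_{s\ge2}w_st_s>0 .
\]
Admissibility gives $t_j<L+1$, and \eqref{eq:F} becomes
\begin{equation}\label{eq:t}
t_j'-1=(t_j-1)\Big(1-\frac{t_j}L\Big).
\end{equation}
For $j\ge2$, let $S_j:=\sum_{s\ne1,j}w_st_s$, which is positive because $m\ge3$. By \eqref{eq:ww},
\[
(w_j+\delta)t_j\le(L-\delta-S_j)+\delta(L+1)=(1+\delta)L-S_j\le2(w_j+\delta)L-S_j .
\]
Therefore
\begin{equation}\label{eq:tL}
0<\frac{t_j}L\le2-\frac{S_j}{(w_j+\delta)L}<2 .
\end{equation}
By \eqref{eq:t}, $|t_j^k-1|$ is nonincreasing, so $(t_j^k)_k$ is bounded. It is also bounded away from zero: either $t_j^k\ge1$ for all $k$, or $|t_j^k-1|<1$ for some $k$. Hence $L$ and $S_j$ are bounded and bounded away from zero as well. By \eqref{eq:tL}, the ratio $t_j/L$ stays in a compact subinterval of $(0,2)$. Now \eqref{eq:t} gives $t_j^k\to1$ for every $j$, that is, $\gamma^k\to\gamma^*$.

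\step{3}{Merging features}
Let $h_1<h<m$, so that all $w_j<1$ and $\mu<\frac12$. Each $w_j$ is strictly decreasing in $h$. After excluding finitely many values of $h$, we may therefore assume that no subfamily of the $w_j$ has sum $1$.

Partition the features into as few blocks as possible, each of total weight less than $1$. There are at least two blocks, since $W>2$. By minimality, any two blocks together weigh more than $1$. The map $F$ preserves the vectors that are constant on blocks, and it acts on them by formula \eqref{eq:F} with the block weights. We may thus treat each block as a single coordinate. Keeping the same notation, we have $N\ge2$ coordinates, the same $\mu$, and
\[
w_j<1<w_i+w_j\qquad\text{for }i\ne j .
\]
The nonempty compact set $Q:=\{y\in[0,1]^N\mid\sum_jw_jy_j=1\}$ contains no vertex of the cube. Hence \eqref{eq:F} defines a continuous map $F:Q\to\mathbb R^N$.

\step{4}{Choosing preimages}
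We claim that for every $z\in Q$ and every index $l$ there is $y\in Q$ with
\begin{equation}\label{eq:pre}
F(y)=z,\qquad\max_sy_s\ge\tfrac12,\qquad\max\{y_l,z_l\}\ge\mu .
\end{equation}
Choose $i$ with $z_i=\max_sz_s\ge\mu$. Let $j:=l$ if $l\ne i$, and let $j$ be any index other than $i$ if $l=i$. For $u\in[0,1]$, set $y_i(u):=u$. For $s\ne i$, let $y_s(u)$ solve
\[
g(y_s)=g(u)\,z_s/z_i\in[0,\tfrac14],
\]
taking the larger root for $s=j$ and the smaller root otherwise. The continuous function $\sum_sw_sy_s(u)$ equals $w_j<1$ at $u=0$ and $w_i+w_j>1$ at $u=1$. So it equals $1$ at some $u\in(0,1)$. For this $u$, the point $y:=y(u)$ lies in $Q$, and $(g(y_s))_s$ is a positive multiple of $z$. Thus $F(y)=z$. Since $y_j\ge\frac12>\mu$ and $z_i\ge\mu$, \eqref{eq:pre} holds.

\step{5}{A sequence that does not converge}
Let $l_0,l_1,\dots$ run cyclically through $1,\dots,N$. Let $C_T$ be the set of those $y^0\in Q$ whose iterates $y^1,\dots,y^T$ lie in $Q$ and satisfy
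\begin{equation}\label{eq:itin}
\max_sy_s^k\ge\tfrac12,\qquad\max\{y_{l_k}^k,y_{l_k}^{k+1}\}\ge\mu
\end{equation}
for $0\le k<T$. These sets are compact and nested. They are nonempty, as one sees by applying Step 4 backwards from any $y^T\in Q$. A point of $\bigcap_TC_T$ has an orbit in $Q$ that satisfies \eqref{eq:itin} for all $k$.

A coordinate that takes the value $0$ or $1$ vanishes at all later times, which \eqref{eq:itin} excludes. So this orbit corresponds to an admissible sequence $(\gamma^k)$. If that sequence converged, then so would $(y^k)$, by \eqref{eq:y}. By \eqref{eq:itin}, all coordinates of the limit would be at least $\mu$, and one would be at least $\frac12>\mu$. This contradicts $\sum_jw_jy_j=1$. \hfill$\square$

\section{An illustrative example}\label{sec:num}

The office data of \cite[Section 3]{DDW} have $m=4$ and column averages $(0.5106,\,0.5142,\,0.3931,\,0.1333)$. This gives
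\[
h_0\approx1.32,\qquad h_1\approx1.76,\qquad h_*\approx6.99 .
\]
The run reported there starts from uniform weights and uses $h=1$, for which $\rho\approx0.778$. Theorem~\ref{thm:main}$(b)$ gives $E(\gamma^{10})\le0.049$, and the tabulated iterate has $E(\gamma^{10})\approx0.043$. Condition \eqref{eq:first} also holds for $h=m=4$, and this step size produces the following errors.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$k$ & $0$ & $1$ & $2$ & $3$ & $4$\\
\midrule
$E(\gamma^k)$ & $6.0\cdot10^{-1}$ & $8.9\cdot10^{-2}$ & $2.7\cdot10^{-3}$ & $3.4\cdot10^{-6}$ & $4.3\cdot10^{-12}$\\
\bottomrule
\end{tabular}
\end{center}
For larger problems, Corollary~\ref{cor}$(c)$ shows that $51$ iterations with $h=m/2$ give every weight to relative accuracy $10^{-6}$, whatever the data and the number of features.

\section{Analogies with selection models and Newton's method}\label{sec:analogies}

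\subsection{Selection at one locus}

In the variables $z_j:=w_jy_j$, the map \eqref{eq:F} reads
\[
z_j'=\frac{z_j(1-z_j/w_j)}{\sum_sz_s(1-z_s/w_s)} .
\]
This is the classical selection equation in which all heterozygotes have fitness $1$ and the $j$th homozygote has fitness $1-1/w_j$; see \cite{HS}. For nonnegative fitnesses, the mean fitness $1-\sum_jw_jy_j^2$ does not decrease \cite{Kingman}, and orbits converge \cite{LMO,LA}. By Lemma~\ref{lem}$(c)$, the fitnesses are nonnegative exactly when $h\le h_0$. Longer steps lie outside that theory. The function $H$ is one minus the mean fitness, plus a cubic term that compensates for overshooting.

\subsection{Newton's method}

For $h=m$, the variables $u_j:=2y_j$ are updated, up to normalization, by $u\mapsto u(2-u)$. This is the Newton--Schulz iteration for reciprocals \cite{Schulz}, which explains the quadratic convergence.

If the step size may vary, the same behavior is available from every $\gamma^0\in\K$. Choose $h=h^{(k)}\in(0,m]$ by
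\[
\frac1{h^{(k)}}=\frac1m+2\Big(\frac1m\sum_s\Delta_s(\gamma^k)-\min_s\Delta_s(\gamma^k)\Big).
\]
The denominator in \eqref{eq:y} then equals $2\max_j(\F_j+\frac12)\gamma_j^k$, so $\max_jy_j=\frac12$. Hence $\gamma^k$ is admissible, and \eqref{eq:ratio} gives
\[
E(\gamma^{k+1})=\frac{E(\gamma^k)^2}{1+2E(\gamma^k)} .
\]
In these variables, this rule is the Dikin process of \cite{BFGR} with parameter $\frac12$.

\subsection{Related literature}

The algorithm originates in \cite{W25}. The form \eqref{eq:alg}, the equilibrium $\gamma^*$, the bound $h_0$, and convergence for $h<h_0$ are due to \cite{DDW}. The later paper \cite{W26} works with $0<h<1$, derives $\gamma^*$ again through the Lotka--Volterra correspondence, and studies a second pair of strategies that we do not consider. Applications to ranking appear in \cite{SPW}. We know of no earlier explicit rate for \eqref{eq:alg}, and of no convergence result for $h>h_0$. Projective changes of variables and ratio coordinates, used in Lemma~\ref{lem} and in the proof of Theorem~\ref{thm:all}, are standard tools for replicator equations \cite{HS}.

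\smallbreak\noindent
Step sizes of multiplicative updates have been studied extensively in congestion games. Palaiopanos, Panageas and Piliouras \cite{PPP} prove convergence of the linear update when its factors are positive on the whole state space. They also show that the exponential update can be chaotic; see \cite{CFMP} for the nonatomic case. The preprint \cite{Avr} states that the relative entropy decreases under a discrete replicator map in a broad class of games. We do not use this statement. For \eqref{eq:alg}, Proposition~\ref{prop:sharp}$(a)$ shows that positivity of the factors at the current point is not enough for such a decrease.

\smallbreak\noindent
Bruin, Fokkink, Gu and Roos \cite{BFGR} analyze another system of logistic maps coupled through a normalization, which arises from affine scaling methods. Their normalization fixes the largest coordinate, so positivity is automatic. In \eqref{eq:F} only a weighted mean is fixed, and control of the largest coordinate is what Proposition~\ref{prop:lyap} provides.

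\end{document}
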